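# The trade-off between the integrated square error of a density estimator and the length of its confidence interval in the convolution model

Claude

*Autonomous unpublished manuscript*

**Abstract**

A density in a known Sobolev ball of smoothness $r>1/2$ is observed through additive noise of known law. We ask how precisely the realized integrated square error (ISE) of an estimator can be known from the same sample, when both the estimator and the confidence interval may be chosen freely. Suppose the characteristic function of the noise has no zeros and decays regularly like $|u|^{-s}$, $s\ge0$. We find the order of the shortest honest interval as a function of the accuracy required of the estimator. There are three regimes, and in the first two we obtain exact constants for equal-tailed intervals. For rate-optimal estimators, and for a polynomial range of worse ones, the shortest length is of order $n^{-4r/(4r+4s+1)}$. Shorter intervals exist, but force the estimator to retain high-frequency noise, at a cost that we compute. Finally there is a floor that no estimator can pass. For $r\ge s$ it is the scale of the central limit theorem for the ISE at the optimal bandwidth. We also treat supersmooth densities and, under a derivative condition, exponential noise.

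MSC: 62G07, 62G15, 62G20

Keywords: deconvolution, integrated square error, loss estimation, honest confidence intervals, exact constants, quadratic functional

## 1 Introduction

We observe
$$Y_i=X_i+e_i,\qquad i=1,\dots,n,$$
where all the $X_i$ and $e_i$ are independent. The $X_i$ have an unknown density $f$ with characteristic function $\Phi$. The $e_i$ have a known law $\eta$ with characteristic function $\Phi^\eta$, so the observations have density $g=f\star\eta$. An estimator $\hat f$ is judged by
$$ISE(\hat f,f)=\|\hat f-f\|^2,$$
where $\|\cdot\|$ is the $L_2$ norm. Write $d\mu=du/(2\pi)$. Until Section 3, $f$ belongs to
$$W(r,L)=\Big\{f\text{ density}:\ \|f\|_r^2:=\int|\Phi(u)|^2|u|^{2r}d\mu\le L\Big\},$$
with known $r>1/2$ and $L>0$, and the noise satisfies the following condition.

**(P)** $\Phi^\eta$ has no zeros and is continuously differentiable for large $|u|$. For some $s\ge0$, we have $|u|^s|\Phi^\eta(u)|\to1$ and $(\Phi^\eta)'(u)/\Phi^\eta(u)\to0$ as $|u|\to\infty$.

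This covers standard Laplace, gamma and symmetrized gamma noise, as well as direct observations ($s=0$).

Let $f_{n,h}$ be the deconvolution kernel estimator that keeps the frequencies $|u|\le1/h$. Extending Hall (1984), Butucea (2004) showed that its ISE is asymptotically normal around its mean, with standard deviation
$$\frac{\|g\|}{nh^{2s+1/2}}\sqrt{\frac2{\pi(4s+1)}}.\tag{1}$$
At the optimal bandwidth the ISE has the minimax order $\psi_n=n^{-2r/(2r+2s+1)}$ (see Fan (1991)), and (1) has order $n^{-(4r+1)/(4r+4s+2)}$.

One would like to turn this theorem into a confidence interval for the error actually committed. As Butucea notes, the centring contains the unknown squared bias. Neglecting it is legitimate over $W(r,L)$ only if $h^{2r}$ is small compared with (1), which excludes the optimal bandwidth. Can another interval, or another estimator, reach the scale of the central limit theorem?

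We answer this by optimizing over all estimators and all intervals together. Put
$$\rho_n=n^{-\frac{4r}{4r+4s+1}},\qquad R_n^\circ=n^{-\frac{4r-1}{4r+4s+1}},\qquad \sigma_n=\max\Big\{n^{-\frac{4r+1}{4r+4s+2}},\ n^{-\frac r{r+s}}\Big\}.$$
Writing $x_n\ll y_n$ for $x_n=o(y_n)$, we have $\sigma_n\ll\rho_n\ll\psi_n\ll R^\circ_n$. Suppose the ISE must be at most $R_n$ with probability tending to one. The shortest honest equal-tailed interval then behaves as follows, with constants $\ell^*$ and $\kappa$ defined in Section 2.

| Error allowed | Shortest length |
|---|---|
| $C_0\psi_n\le R_n\ll R_n^\circ$ | $\sim\ell^*\rho_n$ |
| $R_n^\circ\ll R_n\ll n^{-1}\sigma_n^{-(2s+1)/(2r)}$ | $\sim L\,\big(\kappa/(nR_n)\big)^{2r/(2s+1)}$ |
| any larger $R_n$, including $\infty$ | of order $\sigma_n$ |

So no rate-optimal estimator admits an honest interval on the scale of the central limit theorem, whatever bias correction or resampling is used. For $r\ge s$ that scale is nevertheless attained by a consistent estimator, and no estimator improves on it. The estimators that pass below $\rho_n$ keep, with weight about one half, frequencies at which the data are almost pure noise.

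The rate $\rho_n$ is known from the estimation of $\|f\|^2$ and from testing. See Bickel and Ritov (1988) for direct observations, and Butucea (2007) and Schluttenhofer and Johannes (2020) for convolution models. The weights $w_M$ below are those of Donoho and Nussbaum (1990) and Ermakov (1990) in Gaussian white noise, and our first regime builds on Ermakov's exact testing theory. Estimates of the loss underlie the confidence balls of Li (1989), Beran and Dümbgen (1998) and Robins and van der Vaart (2006). The factor $1-2\lambda$ that we exploit is visible in the variance formula of Beran and Dümbgen.

The closest lower bounds are those of Cai and Guo (2018), for the loss of estimators that perform well in sparse regression. Derumigny and Schmidt-Hieber (2023) prove trade-offs of a similar form between bias and variance. To our knowledge, the dependence of the shortest interval on the accuracy of the estimator has not been determined before, even for direct observations. We do not determine the constants at the junction of the first two regimes or on the floor.

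Section 2 contains the main results and their proofs. Section 3 treats supersmooth densities and exponential noise, and Section 4 collects the lemmas.

## 2 Results

Constants $c,C$ may change from line to line. In upper bounds, $o_P$ and $O_P$ are uniform over the class. By the Cauchy–Schwarz inequality, $f$ and $g$ are uniformly bounded over $W(r,L)$. By (P), $|\Phi^\eta(u)|^{-1}\le C(1+|u|)^s$.

Call *filter* an even, real, bounded function with compact support. Put $Z_i(u)=e^{iuY_i}/\Phi^\eta(u)$ and $\xi_i=Z_i-\Phi$. For a filter $\lambda$, let $f_\lambda$ be the estimator with Fourier transform $\lambda n^{-1}\sum_iZ_i$. For a filter $a$, define the real random variables
$$Q_a=\frac1{n(n-1)}\sum_{i\ne j}\int aZ_i\bar Z_j\,d\mu,\qquad S_a=\frac1{n(n-1)}\sum_{i\ne j}\int a\xi_i\bar\xi_j\,d\mu,\qquad \Lambda_a=\frac1n\sum_i\int a\xi_i\bar\Phi\,d\mu .$$
Only $Q_a$ is observable.

**Lemma 1** *For filters $\lambda,w$, the statistic $T=\|f_\lambda\|^2+Q_{w-2\lambda}$ satisfies*
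$$ISE(f_\lambda,f)-T=\int(1-w)|\Phi|^2d\mu-2\Lambda_{w-\lambda}-S_{w-2\lambda}.\tag{2}$$
*For every filter $a$,*
$$E_f\Lambda_a^2\le\frac Cn\int\frac{a^2|\Phi|^2}{|\Phi^\eta|^2}d\mu,\qquad E_fS_a^2\le\frac{2\|g\|^2}{n(n-1)}\int\frac{a^2}{|\Phi^\eta|^4}d\mu.\tag{3}$$
*If $0\le\lambda\le1$ vanishes outside $[-M,M]$, $M\to\infty$, and $V:=\int\lambda^2|\Phi^\eta|^{-2}d\mu\asymp M^{2s+1}$, then*
$$\|f_\lambda-f\|\le(1+o_P(1))\sqrt{V/n}+\Big(\int(1-\lambda)^2|\Phi|^2d\mu\Big)^{1/2}.\tag{4}$$

*Proof.* Plancherel's formula gives
$$ISE(f_\lambda,f)=\|f_\lambda\|^2+\int(1-2\lambda)|\Phi|^2d\mu-2\Lambda_\lambda .$$
Also $Q_a=\int a|\Phi|^2d\mu+2\Lambda_a+S_a$. These two identities yield (2).

The variable $\Lambda_a$ is the centred empirical mean of a function with squared $L_2$ norm $\int a^2|\Phi|^2|\Phi^\eta|^{-2}d\mu$. The variable $S_a$ is the degenerate part of the U-statistic with kernel $k_a(x-y)$, where $k_a(x)=\int ae^{iux}|\Phi^\eta|^{-2}d\mu$. The density of $Y_1-Y_2$ is at most $\|g\|^2$, so (3) follows.

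Finally, separating the diagonal terms gives
$$\|f_\lambda-E_ff_\lambda\|^2\le(\sqrt V+\|f\|)^2/n+|S_{\lambda^2}|.$$
By (3), $S_{\lambda^2}=O_P(M^{2s+1/2}/n)=o_P(V/n)$, which proves (4). □

In (2), the choice $\lambda=w$ cancels the linear term, while $\lambda=w/2$ cancels the quadratic term. We can make the first choice at low frequencies and the second at high frequencies.

For example, let $r\ge s$, $nh\to\infty$ and $nh^{2r+2s+1}\to0$. Take $b\le h$ so small that $b^{2r}$ is negligible compared with (1). Apply Lemma 1 to the average $(f_{n,h}+f_{n,b})/2$, with $w=1_{[-1/b,1/b]}$. By (3) and Lemma 2 below, its ISE is asymptotically normal with the same standard deviation (1), but around the *observable* centre $T$. We now determine what such a gain must cost.

Fix $0<\alpha<1/2$, and let $z$ be the $(1-\alpha)$-quantile of a standard normal variable $\mathcal N$. An estimator $\hat f$ is any measurable $L_2$-valued function of the sample. An interval $[T^-,T^+]$ computed from the same sample is *honest* for $\hat f$ if
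$$\limsup_n\sup_{f}P_f\big(ISE(\hat f,f)<T^-\big)\le\alpha,\qquad\limsup_n\sup_{f}P_f\big(ISE(\hat f,f)>T^+\big)\le\alpha,\tag{5}$$
the suprema being over the class. A sequence $(R_n,\Delta_n)$ is *attainable* if there are an estimator and an honest interval for it such that
$$T^+-T^-\le\Delta_n,\qquad \sup_fP_f\big(ISE(\hat f,f)>R_n\big)\to0.$$
We allow $R_n=\infty$.

**Theorem 1** *Assume (P) and $r>1/2$. There are constants $C_0,C_1$ with the following property. For $R_n\ge C_0\psi_n$, put*
$$D_n=\max\Big\{\sigma_n,\ \min\big(\rho_n,\ (nR_n)^{-2r/(2s+1)}\big)\Big\}.$$
*Then $(R_n,C_1D_n)$ is attainable over $W(r,L)$, and $(R_n,\Delta_n)$ is not attainable if $\Delta_n\ll D_n$.*

For the exact constants, let $w_M(u)=(1-|u/M|^{2r})_+$ and
$$\kappa=\frac14\int w_1^2|u|^{2s}d\mu=\frac{2r^2}{\pi(2s+1)(2r+2s+1)(4r+2s+1)},\qquad J=\int w_1^2|u|^{4s}d\mu .$$
Define
$$\ell(L',G)=\inf_{x>0}\Big\{L'x^{-2r}+2zG\sqrt{2J}\,x^{2s+1/2}\Big\},\qquad\ell^*=\sup_{f\in W(r,L)}\ell\big(L-\|f\|_r^2,\|f\star\eta\|\big).$$
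The function $\ell$ is a positive constant times $(L'^{\,4s+1}G^{4r})^{1/(4r+4s+1)}$. Hence it is continuous and $0<\ell^*<\infty$.

Call a density $f_0$ *regular* if $\|f_0\|_r^2<L$ and $f_0(x)\ge c/(1+x^2)$ for some $c>0$. Every member of $W(r,L)$ becomes regular after mixing with an arbitrarily small proportion of a wide Cauchy density.

**Theorem 2** *Assume (P) and $r>1/2$.*

*(i) Let $C_0\psi_n\le R_n\ll R_n^\circ$. Then $(R_n,c\rho_n)$ is attainable if $c>\ell^*$, by the kernel estimator with $h=n^{-1/(2r+2s+1)}$. It is not attainable if $c<\ell^*$.*

*(ii) Let $\sigma_n\ll\Delta_n\ll\rho_n$. Then $\big(cn^{-1}(L/\Delta_n)^{(2s+1)/(2r)},\Delta_n\big)$ is attainable if $c>\kappa$, and is not attainable if $c<\kappa$.*

*(iii) Let $\Delta_n$ be as in (ii), let $f_0$ be regular, and put $L'=L-\|f_0\|_r^2$. For every $c<\kappa$, every estimator and every honest interval for it,*
$$\limsup_nP_{f_0}\Big(T^+-T^-\le\Delta_n\ \text{ and }\ ISE(\hat f,f_0)\le\frac cn\Big(\frac{L'}{\Delta_n}\Big)^{\frac{2s+1}{2r}}\Big)\le2\alpha.$$

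By (iii), the cost is paid at each regular density, and intervals of random length do not avoid it. An interval with total coverage $1-\alpha$ satisfies (5), so the lower bounds apply to it too. Among the exact constants, only $\ell^*$ depends on the equal-tail convention.

As an illustration, take Laplace noise and $r=2$. The best error is of order $n^{-4/9}$, and it can be known to within $n^{-8/17}$. Knowing the error to within $n^{-1/2}$ requires an error of order $n^{-3/8}$. No estimator allows a smaller order than $n^{-1/2}$.

The proof also gives an efficiency result for the $L_2$ norm, in the range where the degenerate U-statistic dominates.

**Corollary 3** *Assume (P) and $1/2<r<s+1/4$. Intervals of length at most $c\rho_n$ that satisfy (5) with $\|f\|^2$ in place of the ISE exist if $c>\ell^*$, and do not exist if $c<\ell^*$.*

*Proof of Theorems 1 and 2 and of Corollary 3.* Put $m=n^{1/(2r+2s+1)}$ and $M_0=n^{2/(4r+4s+1)}$. Then $m\ll M_0$ and
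$$\rho_n=M_0^{-2r}=M_0^{2s+1/2}/n,\qquad R_n^\circ=M_0^{2s+1}/n,\qquad m^{s-r}/\sqrt n=m^{2s+1/2}/n\le\sigma_n.$$

**Two estimators.** Let $M\ge cM_0$ and $w=w_M$. We use the filters
$$\lambda^0=1_{[-m,m]},\qquad\lambda^1=w_M(1+\lambda^0)/2.$$
The first term of (2) lies in $[0,LM^{-2r}]$. Both filters satisfy $|w-\lambda|\le\min(1,|u/m|^r)1_{|u|\le M}$. By (3), $E_f\Lambda_{w-\lambda}^2\le C(m^{2s-2r}+M^{2s-2r})/n$, so
$$\Lambda_{w-\lambda}=O_P\Big(\sigma_n+M^{-2r}\frac{M^{r+s}}{\sqrt n}\Big).\tag{6}$$
Since $w-2\lambda^1=-w\lambda^0$, we also get
$$S_{w-2\lambda^0}=O_P(M^{2s+1/2}/n),\qquad S_{w-2\lambda^1}=O_P(\sigma_n).\tag{7}$$
Both estimators have squared bias at most $Lm^{-2r}=Lm^{2s+1}/n$. By (4), $ISE(f_{\lambda^0},f)\le C_0\psi_n$ with probability tending to one, for a suitable $C_0$, and
$$ISE(f_{\lambda^1},f)\le(\kappa+o_P(1))M^{2s+1}/n.\tag{8}$$

**Upper bounds in Theorem 1 and Theorem 2(ii).** If $D_n=\rho_n$, use $\lambda^0$ with $M=M_0$. Otherwise use $\lambda^1$ with $M=cD_n^{-1/(2r)}$, where $2\kappa c^{2s+1}=1$. In that case $2\kappa M^{2s+1}/n\le R_n$. In both cases $M^{r+s}=O(\sqrt n)$, so (2), (6) and (7) give $ISE-T=O_P(D_n)$. The interval $T\pm C_1D_n/2$ is therefore honest for large $C_1$.

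For Theorem 2(ii), use $\lambda^1$ with $LM^{-2r}=(1-2\varepsilon)\Delta_n$. Now $M^{r+s}\ll\sqrt n$, so the random terms in (2) are $o_P(\Delta_n)$. The interval $[T-\varepsilon\Delta_n,T+(1-\varepsilon)\Delta_n]$ has coverage tending to one. For small $\varepsilon$, (8) gives the required bound on the error.

**Upper bound in Theorem 2(i).** Fix $\varepsilon>0$. Let $f_U$ be the density with characteristic function $(1-|u|/U)_+\Phi(u)$. It belongs to $W(r,L)$. Fix $U$ so large that $\|g\|\le\|f_U\star\eta\|+\varepsilon$ throughout the class.

The quantities $\|f_U\|_r^2$ and $\|f_U\star\eta\|^2$ are expectations of statistics $Q_a$ with fixed filters. By (3), the first $\lceil\sqrt n\rceil$ observations estimate them consistently, uniformly in $f$. Rounding upwards, we obtain $(\hat L,\hat G)$, with values in a fixed finite subset of $(0,\infty)^2$, such that with probability tending to one
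$$0\le\hat L-(L-\|f_U\|_r^2)\le3\varepsilon,\qquad\varepsilon\le\hat G-\|f_U\star\eta\|\le4\varepsilon.\tag{9}$$
Let $\hat x$ attain $\ell(\hat L,\hat G)$. Use $\lambda^0$ with $M=\hat xM_0$, and set
$$T^-=T+(L-\hat L)M^{-2r}-z\hat G\sqrt{2J}\,\frac{M^{2s+1/2}}n,\qquad T^+=T+LM^{-2r}+z\hat G\sqrt{2J}\,\frac{M^{2s+1/2}}n .$$
The length is $\ell(\hat L,\hat G)\rho_n$. On the event (9) it is at most $c\rho_n$ if $\varepsilon$ is small. We shorten the interval whenever it is longer than this.

On the event (9), $\hat G\ge\|g\|$, and for $M\ge U$ the first term of (2) lies between $(L-\hat L)M^{-2r}$ and $LM^{-2r}$. The linear term is $o_P(\rho_n)$ by (6).

It suffices to check (5) along sequences of densities for which $\|g\|$ converges to some $G$. For each of the finitely many possible values of $\hat x$, Lemma 2 gives
$$nM^{-2s-1/2}S_{w-2\lambda^0}\to N(0,2JG^2).$$
Deleting the terms that involve the first $\lceil\sqrt n\rceil$ observations changes this variable by $o_P(1)$, since the terms are uncorrelated. It is thus asymptotically independent of $(\hat L,\hat G)$, and (5) follows.

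**A family of perturbations.** Let $f_0$ be regular and $g_0=f_0\star\eta$. Then $g_0(y)\ge c/(1+y^2)$. Let $\varphi$ be a real Schwartz function with $\|\varphi\|=1$ whose Fourier transform has compact support. Let $0<\tau\le1$ and $u_j=j\tau$. Let $t\ge0$ be a bounded even function supported in $\{c_0M\le|u|\le M\}$, where $c_0>0$ is fixed and $M\to\infty$. Define
$$\delta_\zeta(x)=\varphi(x)\sum_{j\ge1}\sqrt{\tau t(u_j)/\pi}\,\big(\zeta_j\cos u_jx+\zeta_j'\sin u_jx\big),\qquad f_\zeta=f_0+\delta_\zeta.\tag{10}$$
Here $\zeta\in\mathbb R^N$ collects the coefficients $\zeta_j,\zeta_j'$ with $t(u_j)>0$. Under the prior, its coordinates are independent with density
$$p(x)\propto(11-x^2)_+^4 .$$
With $\omega(x)=(11-x^2)/10$ we have $(\omega p)'=-xp$. Integration by parts gives $E\zeta_1^2=E\omega(\zeta_1)$, so both equal $1$.

Define operators from $\mathbb R^N$ to $L_2$ by
$$A\zeta=\delta_\zeta,\qquad B\zeta=(\delta_\zeta\star\eta)/\sqrt{g_0}.$$
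Write $P_0=P_{f_0}$. Let $P_1$ be the joint law of $\zeta$ and of a sample from $g_\zeta=f_\zeta\star\eta$. Let $\mathcal L_n$ be the likelihood ratio of the sample under $P_1$ with respect to $P_0$.

The *standard choice* in (10) is
$$\tau=1/\log M,\qquad t(u)=M^{-2r-1}\theta(u/M),$$
where $\theta\ge0$ is even, Lipschitz, nonzero, and compactly supported in $(-1,1)\setminus\{0\}$. Suppose that $\int\theta|u|^{2r}d\mu<L'=L-\|f_0\|_r^2$. By Lemma 3, every $f_\zeta$ is then a density for large $M$, and $f_\zeta\in W(r,L)$ with prior probability tending to one.

For any estimator put $v=\hat f-f_0$, so that
$$ISE(\hat f,f_\zeta)-\|v\|^2=\|\delta_\zeta\|^2-2\langle v,\delta_\zeta\rangle.$$
If $M^{r+s}\ll\sqrt n$, Lemmas 3 and 4 give, under $P_1$,
$$ISE(\hat f,f_\zeta)-\|v\|^2\ge M^{-2r}\Big\{\int\theta\,d\mu-o_P(1)-\big(2K+o_P(1)\big)\sqrt{\frac{n\|v\|^2}{M^{2s+1}}}\Big\},\tag{11}$$
where
$$K^2=\int\frac{\varphi^4}{g_0}\int\theta^2|u|^{-2s}d\mu.$$
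Thus an estimator can have nearly the same loss at $f_0$ and at $f_\zeta$ only if it is far from $f_0$.

We shall approximate certain ideal pairs $(\varphi^*,\theta^*)$. We approximate $\theta^*$ from below by Lipschitz cut-offs, which keeps the Sobolev constraint strict. We approximate $\varphi^*$ in $L_2\cap L_4(g_0^{-k}dy)$, with $k=1$ or $2$. This is possible because smooth compactly supported functions are dense in that space, and they are limits in the Schwartz topology of band-limited functions, while $1/g_0$ grows at most polynomially.

**Lower bounds in Theorem 2(ii) and (iii).** Take $M=(L'/\Delta_n)^{1/(2r)}$. Then $M\gg M_0$ and $M^{r+s}\ll\sqrt n$. By Lemmas 3 and 5, $E_0\mathcal L_n^2\to1$. Hence the total variation distance between the laws of the sample under $P_0$ and $P_1$ tends to zero.

Let $\varphi^*=\sqrt{g_0}$ and $\theta^*=k|u|^{2s}w_1$, with $k$ determined by $\int\theta^*|u|^{2r}d\mu=L'$. Since $|u|^{2r}+w_1=1$ on $[-1,1]$, this pair gives
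$$\int\theta^*d\mu-2K\sqrt c=L'+4\kappa k-4k\sqrt{c\kappa}>L'.$$
Choose an admissible pair $(\varphi,\theta)$ for which the strict inequality persists. Consider the event
$$\mathcal E=\big\{T^-\le\|v\|^2\le cM^{2s+1}/n,\ \ T^+-T^-\le\Delta_n\big\}.$$
On $\mathcal E$, outside a set of vanishing $P_1$-probability, (11) gives
$$ISE(\hat f,f_\zeta)>\|v\|^2+\Delta_n\ge T^+.$$
Honesty yields $P_1(\mathcal E)\le\alpha+o(1)$, and therefore $P_0(\mathcal E)\le\alpha+o(1)$. It also yields $P_0(\|v\|^2<T^-)\le\alpha+o(1)$. Adding the two bounds proves (iii).

For a Cauchy density $f_0$ of large scale, $L'$ is arbitrarily close to $L$. Since $2\alpha<1$, the lower bound in (ii) follows.

**Lower bound in Theorem 2(i).** Suppose $(R_n,c\rho_n)$ is attainable with $c<\ell^*$. Choose a regular $f_0$ and $\varepsilon>0$ such that $c<(1-\varepsilon)\ell(L',G)$, where $G=\|g_0\|$. Take $M=xM_0$ and put
$$d^2=\frac{x^{-4r-4s-1}}2\int\frac{\varphi^4}{g_0^2}\int\theta^2|u|^{-4s}d\mu,\qquad d'=\frac{x^{-2r-2s-1/2}}{G\sqrt{2J}}\int\theta w_1\,d\mu .$$
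By Lemmas 3 and 5, $\limsup E_0\mathcal L_n^2\le e^{d^2}$.

Let $\varphi^*=g_0/G$ and $\theta^*=k|u|^{4s}w_1$, with $k$ determined by $\int\theta^*|u|^{2r}d\mu=L'$. For this pair $d=d'$. Fix $x$ so that their common value is $2z(1-\varepsilon)$. Then
$$x^{-2r}\int\theta^*d\mu=L'x^{-2r}+2z(1-\varepsilon)G\sqrt{2J}\,x^{2s+1/2}>c.$$
Take an admissible $(\varphi,\theta)$ close to this pair, and let $\mathcal E=\{T^-\le\|v\|^2\le R_n\}$. Since $R_n\ll R_n^\circ$, the last term of (11) is negligible on $\mathcal E$. Arguing as before,
$$P_0(\mathcal E)\ge1-\alpha-o(1),\qquad P_1(\mathcal E)\le\alpha+o(1).\tag{12}$$

We show that no event separates the two laws so well. Let $S^0$ be the statistic $S_{w_M}$ computed with the characteristic function of $f_0$ in place of $\Phi$, and put
$$V_n=\frac{nS^0}{G\sqrt{2J}\,M^{2s+1/2}}.$$
By Lemma 2, $V_n\to\mathcal N$ in law under $P_0$. Under $f_\zeta$, the statistic $S^0$ is the sum of three terms:

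- its mean $\|\delta_\zeta\|^2-M^{-2r}\|\delta_\zeta\|_r^2$, which equals $M^{-2r}(\int\theta w_1d\mu+o_P(1))$ by Lemma 3;
- a linear term of variance at most $CM^{2s}\|\delta_\zeta\|^2/n=o_P(\rho_n^2)$;
- the degenerate term $S_{w_M}$ for $f_\zeta$, to which Lemma 2 applies.

Hence $V_n\to\mathcal N+d'$ in law under $P_1$.

Let $H(y)=\min\{b,\exp(d'y-d'^2/2)\}$. Then
$$\limsup_nE_0\big(\mathcal L_n-H(V_n)\big)^2\le e^{d^2}-2EH(\mathcal N+d')+EH(\mathcal N)^2,$$
and the right side tends to $e^{d^2}-e^{d'^2}$ as $b\to\infty$. This way of identifying a likelihood ratio from its second moment is used by Janson (1995).

Since $H$ is nondecreasing, $(H(V_n)-H(z))(1_{\mathcal E}-1_{V_n\le z})\ge0$. With the first part of (12), this gives
$$\liminf_n E_0[H(V_n)1_{\mathcal E}]\ge E[H(\mathcal N)1_{\mathcal N\le z}].$$
Letting $b\to\infty$, we obtain
$$\liminf_nP_1(\mathcal E)\ge P(\mathcal N\le z-d')-\big(e^{d^2}-e^{d'^2}\big)^{1/2}.$$
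As $(\varphi,\theta)$ approaches $(\varphi^*,\theta^*)$, the right side tends to $P(\mathcal N\le-z+2z\varepsilon)>\alpha$. This contradicts (12).

**The floor, and the lower bound in Theorem 1.** We apply Lemma 6 to two families (10), with $\tau=1$ and a small constant $c_1$.

First take $M=m$ and $t=c_1M^{-2r-1}1_{M/2\le|u|\le M}$. Then $N\asymp M$ and
$$\|A\|_{HS}^2/\sqrt N\asymp m^{-2r-1/2}=n^{-(4r+1)/(4r+4s+2)}.$$
Next take $M=\lceil n^{1/(2r+2s)}\rceil$ and $t=c_1M^{-2r}1_{|u|=M}$. Then $N=2$ and
$$\|A\|_{HS}^2/\sqrt N\asymp n^{-r/(r+s)}.$$
In both cases Lemma 3(a) gives $\sup|\delta_\zeta|/f_0\to0$, $\|\delta_\zeta\|_r^2\le Cc_1$ and $n\|B\|_{op}^2\le C$. So all $f_\zeta$ belong to $W(r,L)$ if $c_1$ is small. By Lemma 6, every attainable pair has $\Delta_n\ge c\sigma_n$ for large $n$.

Now suppose that $(R_n,\Delta_n)$ is attainable and $\Delta_n\ll D_n$. Then $\sigma_n\ll D_n$, so eventually $D_n=\min(\rho_n,(nR_n)^{-2r/(2s+1)})$. Put $\Delta_n'=\sqrt{\Delta_nD_n}$. The pair $(R_n,\Delta_n')$ is attainable, while
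$$\sigma_n\ll\Delta_n'\ll\rho_n,\qquad R_n\ll n^{-1}(\Delta_n')^{-(2s+1)/(2r)}.$$
This contradicts Theorem 2(ii).

**The $L_2$ norm.** The quantity $\|f\|^2$ is the ISE of $\hat f=0$. For the upper bound, repeat the proof of Theorem 2(i) with $\lambda=0$. By (3),
$$E_f\Lambda_w^2\le C(1+M^{2s-2r})/n,$$
which is $o(\rho_n^2)$ because $r<s+1/4$.

For the lower bound, $v=-f_0$. The spectrum of $\delta_\zeta$ lies in $|u|\ge cM$, where $f_0$ has $L_2$ norm $o(M^{-r})$. Hence $\langle v,\delta_\zeta\rangle=o_P(M^{-2r})$. So (12) holds for $\mathcal E=\{T^-\le\|f_0\|^2\}$, and the rest of the argument is unchanged. □

## 3 Other frameworks

We turn to the two other settings of Butucea (2004). In neither can the order of the length be reduced by sacrificing accuracy.

### 3.1 Supersmooth densities and polynomial noise

For $\beta,r,L>0$, let $S(\beta,r,L)$ be the class of densities with $\int|\Phi|^2e^{2\beta|u|^r}d\mu\le L$. Here the scale (1) is attained by the kernel estimator itself, and is optimal among all estimators.

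**Theorem 4** *Assume (P), and let $M_n=(\log n/(2\beta))^{1/r}$. There are $c,C>0$ such that, over $S(\beta,r,L)$, the pair $(CM_n^{2s+1}/n,\ CM_n^{2s+1/2}/n)$ is attainable by $f_{n,1/M_n}$, while $(\infty,\ cM_n^{2s+1/2}/n)$ is not attainable.*

*Proof.* The class is uniformly bounded, so Lemma 1 applies. Take $\lambda=w=1_{[-M_n,M_n]}$. The first term of (2) is at most $L/n$ and the linear term vanishes. Then (3) and (4) give attainability.

For the lower bound, let $F(x)=(1-\cos x)/(\pi x^2)$. The density $(F(x)+F(x-\pi))/2$ is band-limited and at least $c/(1+x^2)$. Dilating it gives a density $f_0\in S(\beta,r,L/2)$ with the same two properties. Use (10) with $\tau=1$, $M=M_n/2$ and $t=n^{-1}M^{2s}1_{M/2\le|u|\le M}$.

By Lemma 3(a), $\sup|\delta_\zeta|/f_0\to0$, $n\|B\|_{op}^2\le C$ and $\|\delta_\zeta\|^2\le CM^{2s+1}/n$. On the spectrum of $\delta_\zeta$ we have $e^{2\beta|u|^r}\le n^{2^{-r}+o(1)}$. Hence every $f_\zeta$ belongs to the class for large $n$. Lemma 6 applies, with $\|A\|_{HS}^2/\sqrt N\asymp M_n^{2s+1/2}/n$. □

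### 3.2 Sobolev densities and exponential noise

Suppose that $\Phi^\eta$ has no zeros, is continuously differentiable for large $|u|$, and satisfies
$$\log|\Phi^\eta(u)|\sim-\gamma|u|^s,\qquad|(\Phi^\eta)'(u)|\le e^{-\gamma|u|^s(1+o(1))}\tag{13}$$
as $|u|\to\infty$, for some $\gamma,s>0$. Gaussian and Cauchy noise are examples. In this setting the ISE of a kernel estimator need not be asymptotically normal (Holzmann and Boysen (2006)). For the exact minimax risk, see Efromovich (1997). We show that no estimator and interval improve on an interval that ignores the data.

**Theorem 5** *Assume (13), $r>1/2$ and $\alpha<1/3$. Let $\chi_n=L(\log n/(2\gamma))^{-2r/s}$. If $c>1$, then $(c\chi_n,c\chi_n)$ is attainable over $W(r,L)$ by a kernel estimator and the interval $[0,c\chi_n]$. If $c<1$, then $(\infty,c\chi_n)$ is not attainable.*

*Proof.* Take $1/h=(1-\varepsilon)(\log n/(2\gamma))^{1/s}$. The integrated variance of $f_{n,h}$ is at most a negative power of $n$, and its squared bias is at most $Lh^{2r}$. This proves the first claim.

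For the second, take $M=(1+\varepsilon)(\log n/(2\gamma))^{1/s}$, a regular $f_0$, and $0<L''<L-\|f_0\|_r^2$. With $\varphi$ as in (10), put
$$\delta(x)=\sqrt{2L''}\,M^{-r}\varphi(x)\cos Mx .$$
For large $n$, we have $f_0\pm\delta\in W(r,L)$ and $\|\delta\|^2=L''M^{-2r}$. By Plancherel's formula and (13),
$$\int\frac{(\delta\star\eta)^2}{g_0}\le C\int(1+y^2)(\delta\star\eta)^2dy\le e^{-2\gamma M^s(1+o(1))}=o(1/n).$$
Thus the three laws of the sample merge in total variation.

By (5), with $P_{f_0}$-probability at least $1-3\alpha-o(1)$, we have $T^-\le ISE(\hat f,f_0)$ and $T^+\ge ISE(\hat f,f_0\pm\delta)$ for both signs. The average of the last two losses is $ISE(\hat f,f_0)+\|\delta\|^2$. On this event, therefore, $T^+-T^-\ge L''M^{-2r}$. Let $\varepsilon\to0$, and take $f_0$ wide enough that $L''$ is close to $L$. □

## 4 Auxiliary results

We use three published results.

**Hall (1984, Theorem 1).** Let $H_n$ be a symmetric, square integrable kernel with $E[H_n(Y_1,Y_2)\mid Y_1]=0$, and put $G_n(x,y)=E[H_n(Y_1,x)H_n(Y_1,y)]$. If $EG_n^2+n^{-1}EH_n^4=o((EH_n^2)^2)$, then $\sum_{i<j}H_n(Y_i,Y_j)$ is asymptotically normal with mean zero and variance $n^2EH_n^2/2$. By the quantile transform, the law of the $Y_i$ may depend on $n$.

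**Brascamp and Lieb (1976, Theorem 4.1).** If a probability density $e^{-U}$ on a convex set has $\nabla^2U\ge cI$, then its covariance matrix is at most $c^{-1}I$.

**Carbery and Wright (2001, Theorem 8).** There is an absolute constant $C$ such that, for every log-concave law on $\mathbb R^N$ and every nonzero polynomial $X$ of degree at most two,
$$P(|X|\le x)\le Cx^{1/2}(EX^2)^{-1/4}.$$

Condition (P) is assumed throughout this section.

**Lemma 2** *Let $M\to\infty$ and $M\ll n$. Let $a_n$ be uniformly bounded filters supported in $[-M,M]$, with $a_n(M\cdot)\to a\ne0$ in $L_2$. Along any sequence in $W(r,L)$ with $\|g\|\to G$,*
$$nM^{-2s-1/2}S_{a_n}\to N\Big(0,\ 2G^2\int a^2|u|^{4s}d\mu\Big)\quad\text{in law}.$$

*Proof.* If $G=0$, use (3). Otherwise let $k=k_{a_n}$, and let $H_n$ be the degenerate part of $k(x-y)$.

The functions $M^{-2s}a_n(Mu)|\Phi^\eta(Mu)|^{-2}$ converge in $L_2$ to $a|u|^{2s}$. Hence $\|k\|^2\sim M^{4s+1}\int a^2|u|^{4s}d\mu$, and the probability density $k^2/\|k\|^2$ concentrates at zero. The densities of $Y_1-Y_2$ are uniformly bounded and equicontinuous over the class, and equal $\|g\|^2$ at zero. Therefore $Ek(Y_1-Y_2)^2\sim G^2\|k\|^2$. The projections removed in forming $H_n$ have second moment $O(M^{4s})$, so $EH_n^2\sim G^2\|k\|^2$ as well.

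Since $\sup|H_n|\le CM^{2s+1}$, we have $n^{-1}EH_n^4\le C(M/n)(EH_n^2)^2$. The operator with kernel $H_n$ on $L_2(g\,dy)$ has norm at most $\|g\|_\infty\sup|a_n||\Phi^\eta|^{-2}\le CM^{2s}$. Thus
$$EG_n^2\le CM^{4s}EH_n^2\le CM^{-1}(EH_n^2)^2,$$
and Hall's theorem applies. □

**Lemma 3** *Consider (10), with $f_0(x)\ge c/(1+x^2)$, $t^*=\sup t$ and $M$ large.*

*(a) We have $\int\delta_\zeta=0$ and*
$$\|A\|_{op}^2\le Ct^*,\qquad\|B\|_{op}^2\le CM^{-2s}t^*,\qquad\|A\|_{HS}^2=\frac\tau{2\pi}\sum_{j\in\mathbb Z}t(u_j).$$
*The columns of $A$ and $B$ have squared norms at most $C\tau t^*$ and $C\tau M^{-2s}t^*$. On the support of the prior, $|\delta_\zeta|\le C\sqrt N\|A\|_{HS}\,f_0$.*

*(b) For regular $f_0$ and the standard choice, $\sup|\delta_\zeta|/f_0\to0$. In prior probability,*
$$M^{2r}\|\delta_\zeta\|^2\to\int\theta\,d\mu,\qquad\|\delta_\zeta\|_r^2\to\int\theta|u|^{2r}d\mu,\qquad\|f_\zeta\|_r^2-\|\delta_\zeta\|_r^2\to\|f_0\|_r^2.$$

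*(c) For the standard choice,*
$$\|AB^*\|_{HS}^2\sim M^{-4r-2s-1}\int\frac{\varphi^4}{g_0}\int\frac{\theta^2}{|u|^{2s}}d\mu,\qquad\|BB^*\|_{HS}^2\sim M^{-4r-4s-1}\int\frac{\varphi^4}{g_0^2}\int\frac{\theta^2}{|u|^{4s}}d\mu.$$

*Proof.* (a) Put $c_j=\sqrt{\tau t(u_j)/(2\pi)}$ and $z_{\pm j}=(\zeta_j\pm i\zeta_j')/\sqrt2$, so that $\sum|z_j|^2=|\zeta|^2$. The Fourier transform of $\delta_\zeta$ is $\sum_{j\ne0}c_jz_j\Phi^\varphi(u-u_j)$, where $\Phi^\varphi$ is that of $\varphi$. It vanishes at zero, and at most $C/\tau$ of its terms are nonzero at any point.

For functions $\chi_j$ supported in the supports of the $\Phi^\varphi(\cdot-u_j)$, the Cauchy–Schwarz inequality therefore gives
$$\Big\|\sum_jc_jz_j\chi_j\Big\|_{H^1}^2\le Ct^*|\zeta|^2\max_j\|\chi_j\|_{H^1}^2.\tag{14}$$
Since $1/g_0\le C(1+y^2)$, the norm of $B\zeta$ is at most a constant times the $H^1$ norm of the Fourier transform of $\delta_\zeta\star\eta$. Taking $\chi_j=\Phi^\varphi(\cdot-u_j)$, and then $\chi_j=\Phi^\eta\Phi^\varphi(\cdot-u_j)$, proves the operator bounds. A single column involves only two terms, which gives the additional factor $\tau$. The formula for $\|A\|_{HS}$ follows from $\cos^2+\sin^2=1$, and the last bound from $|\varphi|\le Cf_0$.

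(b) Here $N\le CM/\tau$, so $N\|A\|_{HS}^2\le CM^{1-2r}\log M\to0$. The quadratic forms $M^{2r}\|\delta_\zeta\|^2$ and $\|\delta_\zeta\|_r^2$ have operator norm $O(1/M)$. Their traces are asymptotically Riemann sums for the stated limits. Their variances are therefore $O(1/M)$. The cross term in $\|f_\zeta\|_r^2$ tends to zero because $f_0$ is fixed and the spectrum of $\delta_\zeta$ moves to infinity.

(c) Let
$$B_0\zeta(y)=\frac{\varphi(y)}{\sqrt{g_0(y)}}\sum_jc_j\Phi^\eta(u_j)z_je^{-iu_jy}.$$
Apply (14) with $\chi_j=(\Phi^\eta-\Phi^\eta(u_j))\Phi^\varphi(\cdot-u_j)$. Condition (P) gives $\|B-B_0\|_{op}^2=o(M^{-2s}t^*)$. Summing over columns gives $\|A\|_{HS}^2\le CMt^*$ and $\|B\|_{HS}^2+\|B_0\|_{HS}^2\le CM^{1-2s}t^*$. We may thus replace $B$ by $B_0$ in both assertions.

The operators $AB_0^*$ and $B_0B_0^*$ have kernels
$$\varphi_1(x)\varphi_2(y)D(x-y),\qquad D(x)=\frac\tau{2\pi}\sum_jq(u_j)e^{-iu_jx},$$
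with $\varphi_2=\varphi/\sqrt{g_0}$. In the first case $\varphi_1=\varphi$ and $q=t\overline{\Phi^\eta}$. In the second, $\varphi_1=\varphi_2$ and $q=t|\Phi^\eta|^2$. The squared Hilbert–Schmidt norm is $\int|D|^2\Gamma$, where
$$\Gamma(x)=\int\varphi_1^2(x+y)\varphi_2^2(y)\,dy$$
is bounded, continuous and $O(x^{-2})$.

The function $D$ is periodic, with period interval $\mathcal P=[-\pi/\tau,\pi/\tau]$. Parseval's identity gives
$$\int_{\mathcal P}|D|^2\sim\int|q|^2d\mu\asymp M\sup|q|^2.$$
By (P), the Lipschitz constant of $q$ is $o(\sup|q|)$. Since $|1-e^{i\tau x}|\ge2\tau|x|/\pi$ on $\mathcal P$, Parseval's identity also gives
$$\int_{\mathcal P}x^2|D|^2dx\le\frac C\tau\sum_j|q(u_{j+1})-q(u_j)|^2=o\Big(\int_{\mathcal P}|D|^2\Big).$$
So on $\mathcal P$ the mass of $|D|^2$ concentrates at zero. The other periods contribute $O(\tau^2)\int_{\mathcal P}|D|^2$ to $\int|D|^2\Gamma$. Hence $\int|D|^2\Gamma\sim\Gamma(0)\int|q|^2d\mu$, which is (c). □

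The next lemma limits how well any estimator can align itself with the perturbation.

**Lemma 4** *Take the standard choice, with $M^{r+s}\ll\sqrt n$, and put $b_n=\sqrt n\|AB^*\|_{HS}$. For every $L_2$-valued statistic $v$, under $P_1$,*
$$|\langle v,\delta_\zeta\rangle|\le(1+o_P(1))\,b_n\|v\|.$$

*Proof.* We may assume $\|v\|\le1$. By Lemma 3, $b_n^2\asymp nM^{-4r-2s-1}$. Write $Y$ for the sample.

The density $g_\zeta$ is affine in $\zeta$, so the likelihood is log-concave. Also $-(\log p)''\ge8/11$. By the Brascamp–Lieb inequality,
$$\operatorname{Var}(\langle v,\delta_\zeta\rangle\mid Y)\le\tfrac{11}8\|A\|_{op}^2\le CM^{-2r-1}=o(b_n^2).$$
It remains to bound $\|E[\delta_\zeta\mid Y]\|$.

Let $s_i=\nabla_\zeta\log g_\zeta(Y_i)$, and let $\Omega$ be the diagonal matrix obtained by applying $\omega$ to the coordinates of $\zeta$. Since $(\omega p)'=-xp$, integration by parts gives
$$E[\delta_\zeta\mid Y]=E[W\mid Y],\qquad W=\sum_iW_i,\quad W_i=A\Omega s_i .$$
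Given $\zeta$, the $W_i$ are independent and centred. Since $g_\zeta/g_0\to1$ uniformly, their common covariance satisfies $\Sigma\le(1+o(1))A\Omega B^*B\Omega A^*$. Therefore
$$\sqrt{n\operatorname{tr}\Sigma}\le(1+o(1))\big(b_n+\sqrt n\|A(\Omega-I)B^*\|_{HS}\big).\tag{15}$$
The diagonal entries of $\Omega-I$ are independent, bounded and centred. The column bounds of Lemma 3(a) give
$$nE\|A(\Omega-I)B^*\|_{HS}^2\le CnN\tau^2M^{-2s}t^{*2}\le C\tau b_n^2=o(b_n^2).\tag{16}$$

Lemma 3(a) also gives $n\operatorname{tr}\Sigma\le Cb_n^2$ and $n\|\Sigma\|_{op}\le Cb_n^2/M$. Since $|\varphi|\le Cf_0$, we have $|s_i|^2\le C\sum c_j^2\le CM^{-2r}$, and so $\|W_i\|^2\le CM^{2s}b_n^2/n$. Consequently
$$\operatorname{Var}(\|W\|^2\mid\zeta)\le nE[\|W_1\|^4\mid\zeta]+2n^2\|\Sigma\|_{HS}^2\le Cb_n^4\Big(\frac{M^{2s}}n+\frac1M\Big)=o(b_n^4).$$
Together with (15) and (16), this shows that $E(\|W\|-b_n)_+=o(b_n)$. By Jensen's inequality, the same holds with $E[W\mid Y]$ in place of $W$. □

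The following bound is the second moment method of nonparametric testing; see Ingster and Suslina (2003).

**Lemma 5** *If all $f_\zeta$ are densities and $n\|B\|_{op}^2\to0$, then*
$$E_0\mathcal L_n^2\le\exp\{(1+o(1))\,n^2\|BB^*\|_{HS}^2/2\}.$$

*Proof.* The function $\omega$ decreases in $|x|$ and has mean one. Hence
$$E\zeta_1^{2k}=(2k-1)E[\omega(\zeta_1)\zeta_1^{2k-2}]\le(2k-1)E\zeta_1^{2k-2},$$
and so $Ee^{x\zeta_1}\le e^{x^2/2}$. For an independent copy $\tilde\zeta$,
$$E_0\mathcal L_n^2=E(1+\langle B\zeta,B\tilde\zeta\rangle)^n\le E\exp(n\langle B\zeta,B\tilde\zeta\rangle).$$
Replacing $\zeta$, and then $\tilde\zeta$, by standard Gaussian vectors can only increase the last expectation. The result is $\det(I-n^2(B^*B)^2)^{-1/2}$, which gives the claim. □

The last lemma combines a Bayesian form of the second-order information inequality of Bhattacharyya (1946) with the Carbery–Wright inequality. It applies to every estimator because the Laplacian of the loss in $\zeta$ does not depend on the estimator.

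**Lemma 6** *Suppose that all $f_\zeta$ belong to the class over which (5) holds, that $|\delta_\zeta|\le f_0/2$, and that $n\|B\|_{op}^2\le C$. There is $c>0$ such that every attainable pair $(\infty,\Delta_n)$ satisfies $\Delta_n\ge c\|A\|_{HS}^2/\sqrt N$ for large $n$.*

*Proof.* Let $\Pi$ be the prior density, and let $F=\Pi(\zeta)\prod_ig_\zeta(Y_i)$ be the joint density. Let $\mathcal D$ be the Laplacian in $\zeta$, and define $s_i$ as in Lemma 4. Since $g_\zeta$ is affine in $\zeta$,
$$\frac{\mathcal DF}F=\frac{\mathcal D\Pi}\Pi+2\nabla\log\Pi\cdot\sum_is_i+\sum_{i\ne j}s_i\cdot s_j .$$
The first term is a sum of $N$ independent centred variables $p''/p$, each of finite variance. Given $\zeta$, the $s_i$ are independent and centred, with covariance at most $2B^*B$. It follows that
$$E(\mathcal DF/F)^2\le CN(1+n\|B\|_{op}^2)^2\le CN.\tag{17}$$

Given the sample $Y$, the function $X(\zeta)=ISE(\hat f,f_\zeta)-T^-$ is a quadratic polynomial, and $\mathcal DX=2\|A\|_{HS}^2$. Both $F$ and $\nabla_\zeta F$ vanish on the boundary of the support of the prior. Two integrations by parts give
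$$E[X\,\mathcal DF/F\mid Y]=2\|A\|_{HS}^2.$$
By the Cauchy–Schwarz inequality, (17) and Markov's inequality,
$$E[X^2\mid Y]\ge c\varepsilon\|A\|_{HS}^4/N$$
with probability at least $1-\varepsilon$.

The posterior is log-concave, so the Carbery–Wright inequality gives
$$P_1(|X|\le\Delta_n)\le\varepsilon+C\varepsilon^{-1/4}\big(\Delta_n\sqrt N/\|A\|_{HS}^2\big)^{1/2}.$$
By (5), the left side is at least $1-2\alpha-o(1)$. Taking $\varepsilon=(1-2\alpha)/2$ completes the proof. □
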